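# How many peaks does the density of states have? The ten Gaussian ensembles at finite $N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the local maxima of the exact density of states (DOS) of the Gaussian ensembles in all ten symmetry classes. In the seven classes with $\beta=2$ or $4$ there is exactly one peak per distinct nonzero level, for every matrix size. The only exception is that the two central levels of class D in even dimension share a peak. The DOS of the GOE is strictly log-concave for every size, so it has a single peak. In class CI, and in class BDI with a fixed number $\nu$ of zero modes, the $2N$ nonzero levels produce $(4/\pi)N^{2/3}+O(1)$ peaks. For class BDI, that is, for the singular values of a real $N\times(N+\nu)$ Gaussian matrix, we determine the number of peaks up to an error bounded uniformly in both $N$ and $\nu$.

## I. Introduction

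The DOS of a Gaussian random matrix of finite size is a smooth profile with ripples, and each ripple is commonly read as the position of one level. Kalisch and Braak [1] made this quantitative for the three Wigner-Dyson ensembles and for classes C and D. They found an oscillating term of relative order $N^{-2/\beta}$ in the $1/N$-expansion. They counted one maximum of this term per level, with one fewer in class D.

We ask whether the exact DOS has these maxima. The expansion cannot decide this, for three reasons. It fails at the band edges, where the outermost peaks for $\beta=2$ flatten out as $N\to\infty$. For the GOE, the curvature of the oscillating term in [1] has the same amplitude as the curvature of the semicircle. In the other classes with $\beta=1$, the competition takes place on a scale between the microscopic and the macroscopic one.

Counting Kramers doublets once, the levels of the Wigner-Dyson ensembles have the joint density

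$$P\propto\prod_{i<j}|E_i-E_j|^\beta\prod_{i=1}^N e^{-gE_i^2}.\tag{1}$$

In the other seven classes [2,3] the nonzero levels come in pairs $\pm E_i$, with

$$P\propto\prod_{i<j}|E_i^2-E_j^2|^\beta\prod_{i=1}^N E_i^\alpha e^{-gE_i^2},\qquad E_i>0.\tag{2}$$

We take $g=1/2$ for $\beta=1$ and $g=1$ otherwise. The DOS is $\rho(E)=\langle\sum_i\delta(E-E_i)\rangle$. In case (2) we extend it to an even function and omit the exact zero modes. A *peak* is a strict local maximum of $\rho$, and $M$ is the number of peaks on the real line.

**Theorem 1.** *Let $N\ge1$. For (1) with $\beta=2$ or $4$, $M=N$. For (2) with $\beta=2,\ \alpha>0$, or with $\beta=4,\ \alpha\ge1$, $M=2N$. For (2) with $\beta=2,\ \alpha=0$, $M=2N-1$.*

**Theorem 2.** *For the GOE of any size, $(\ln\rho)''<0$ at every $E\ne0$. At $E=0$ this derivative is negative for odd $N$ and zero for even $N$. In particular $M=1$.*

**Theorem 3.** *For $\tau\ge0$ let $y_\pm(\tau)$ be the largest real root of $y^4-\tau^2=\pm y$, and put $\Theta=y_+-y_-$. There is an absolute constant $C$ such that for (2) with $\beta=1$, all $N\ge1$ and all $\alpha\ge0$,*

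$$\Big|M-\frac4\pi N^{2/3}\,\Theta\big(\alpha N^{-1/3}\big)\Big|\le C.$$

One has $\Theta(\tau)=1+O(\tau^2)$ near $0$ and $\Theta(\tau)\sim1/(2\tau)$ at infinity. Hence $M=(4/\pi)N^{2/3}+O(1)$ for fixed $\alpha$, and $M\sim2N/(\pi\alpha)$ for $N^{1/3}\ll\alpha\ll N$. Table I lists the ten classes.

**Table I.** Number of peaks. Here $\nu$ is the number of chiral zero modes.

| Class | $\beta$ | $\alpha$ | $M$ |
|---|---|---|---|
| A (GUE) | 2 | – | $N$ |
| AII (GSE) | 4 | – | $N$ |
| AIII | 2 | $2\nu+1$ | $2N$ |
| C | 2 | 2 | $2N$ |
| D (even; odd) | 2 | 0; 2 | $2N-1$; $2N$ |
| CII | 4 | $4\nu+3$ | $2N$ |
| DIII (even; odd) | 4 | 1; 5 | $2N$ |
| AI (GOE) | 1 | – | 1 |
| CI | 1 | 1 | $\frac4\pi N^{2/3}+O(1)$ |
| BDI | 1 | $\nu$ | $\frac4\pi N^{2/3}\Theta(\nu N^{-1/3})+O(1)$ |

The GUE entry is known: it is immediate from a classical formula for $\rho'$, see [4]. We have not found proofs of the other entries in the literature.

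The expansions of [1] were extended to Laguerre weights and to the soft edge by Forrester, Frankel and Garoni [5,6], and to even $\beta$ by Desrosiers and Forrester [7]. Recent edge expansions are in [8]. Approximations of the DOS by one bump per level appear in [9,10]. The joint law of the *ordered* levels is log-concave (see e.g. [11]), and therefore so is the law of each level. This holds for every $\beta$ and does not carry over to the sum $\rho$.

Our starting point for $\beta=1,4$ is the finite-$N$ formula of [12,13], which we rederive in the form we need. We also use the classical Sonin and Prüfer methods [14,15] and a finite-$N$ analogue of the Scorer function [15].

Section II fixes the notation and treats $\beta=2$. Section III treats $\beta=4$ and the GOE by exact identities. Section IV treats classes BDI and CI, and Section V concludes.

## II. The unitary ensembles

We call (1) the Hermite case (H) and (2) the Laguerre case (L). In (L) we work on $E>0$ and write $x=E^2$, $t=\ln E$. A prime is always $d/dE$.

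| | (H) | (L), with $a>-1$ |
|---|---|---|
| $u_j\propto$ | $e^{-E^2/2}H_j(E)$ | $E^ae^{-x/2}L_j^a(x)$ |
| dot | $d/dE$ | $d/dt$ |
| $J,\ b$ | $1,\ 1$ | $E,\ 2$ |
| $\lambda$ | $2n+1$ | $4n+2a+2$ |
| $Q$ | $E^2-\lambda$ | $x^2-\lambda x+a^2$ |
| $\zeta$ | $E$ | $2x-\lambda$ |
| $A_j$ | $\sqrt{2j}$ | $4\sqrt{j(j+a)}$ |

The $u_j$ are positive for large $E$ and satisfy $\int u_ju_kJ\,dE=\delta_{jk}$. For $u=u_n$, the differential equation, the ladder relations and the Christoffel-Darboux formula [14] read

$$\ddot u=Qu,\qquad \zeta u+b(Ju)'=A_nu_{n-1},\qquad \zeta u-b(Ju)'=A_{n+1}u_{n+1},\tag{3}$$

$$K:=\dot u^2-Qu^2=bJ^2\Big(u^2+2\sum_{j<n}u_j^2\Big).\tag{4}$$

In (L), $u$ has no zeros in the outer component of $\{Q>0\}$, and for $a\ge0$ it has none in the inner component either. Indeed $u\dot u$ is strictly increasing there and vanishes at the adjacent end of the range.

### The GUE

Here $\rho=\sum_{j<N}u_j^2$, and (3), (4) give $\rho'=-A_Nu_Nu_{N-1}$. The peaks are the $N$ zeros of $H_N$.

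### Classes AIII, C and D

Put $\alpha=2a+1$, so that $\rho=E\sum_{j<N}u_j^2$. Write $p=u_N$, $q=u_{N-1}$, $c=2N+a$ and $\kappa=\sqrt{c^2-a^2}$. Then (3), (4) give

$$\dot p=(c-x)p+\kappa q,\qquad \dot q=-\kappa p-(c-x)q,\qquad 4E\rho=\kappa\big[\kappa(p^2+q^2)+2(c-x)pq\big].$$

Differentiating twice, we obtain

$$4E^2\rho'=-\kappa\big[\kappa(p^2+q^2)+2(c+x)pq\big],\qquad \frac{d}{dt}\big(E^2\rho'\big)=-\kappa x\big[\kappa(q^2-p^2)+pq\big].\tag{5}$$

Thus $\rho'<0$ wherever $pq\ge0$. The remaining set consists of $N$ intervals, on each of which $r=p/q$ is negative and increases to $0$.

At a critical point, $-\rho''$ has the sign of $\kappa(1-r^2)+r$. This expression is strictly increasing along each interval, so a local maximum cannot be followed by a local minimum in the same interval. Each interval therefore contains at most one peak.

On every interval but the first, $r$ starts from $-\infty$. At $r=-1$ we have $\rho'>0$, because $c+x>\kappa$, so the interval contains a peak. If $\alpha>0$ the first interval also contains one, because $\rho(0)=0$.

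If $\alpha=0$, each term $Eu_j^2\propto e^{-x}L_j^{-1/2}(x)^2$ has a strict maximum at $E=0$, and so does $\rho$. Moreover $r(0)=-\sqrt{1-1/(2N)}$, so $\kappa(1-r^2)+r$ vanishes at $E=0$ and is positive on the first interval. That interval contains no local minimum, and hence no further peak. This proves Theorem 1 for $\beta=2$.

## III. The symplectic ensembles and the GOE

### The exact density of states

**Lemma 1.** *Let $\beta=1$ and $N=n+1$, with $\alpha=a>-1$ in case (L). There is a function $Z$ with $Z'=\zeta u$ such that*

$$2b\rho=\sigma:=K/J+uZ,\qquad \int Zu_j\,dE=0\quad(j<n).\tag{6}$$

*Its limit at the lower end of the range is $(-1)^nZ(\infty)$. If $\rho_k$ is the density of the $k$-th largest level, then*

$$2b\sum_k(-1)^{k-1}\rho_k=Z(\infty)\,u.\tag{7}$$

*Proof.* Let $\Delta$ be the Vandermonde product in (1) or (2), without absolute values, and let $\mathcal N$ be the normalization integral with weight $u_0$. Define

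$$S(E,F)=\frac N{\mathcal N}\,u_0(E)\int\Delta(E,E_2,\dots,E_N)\,\operatorname{sgn}\Delta(F,E_2,\dots,E_N)\prod_{j\ge2}u_0(E_j)\,dE_j .$$

Then $S(E,E)=\rho(E)$, and $S(E,\infty)$ is the alternating sum in (7).

Let $V=\operatorname{span}(u_0,\dots,u_n)$. Let $W$ be the $N$-dimensional space of functions $Y$ with $Y'\in V$ whose limit at the lower end is $(-1)^nY(\infty)$. Clearly $S(\cdot,F)\in V$. Also $S(E,\cdot)\in W$. The boundary condition is evident, and $\partial_FS$ is a constant multiple of

$$u_0(E)u_0(F)\int\Delta(E,F,E_3,\dots,E_N)\operatorname{sgn}\Delta(E_3,\dots,E_N)\prod_{j\ge3}u_0(E_j)\,dE_j .$$

For $\psi=u_0P\in V$, Lagrange interpolation gives $\sum_iP(E_i)\,\Delta|_{E_i\to E}=P(E)\Delta$. Integrating against $\operatorname{sgn}\Delta\prod_ju_0(E_j)$ yields $\int S(E,F)\psi(F)\,dF=\psi(E)$. Hence $S(E,F)=\sum_{j\le n}u_j(E)Y_j(F)$, where $(Y_j)$ is the unique basis of $W$ with $\int Y_ju_k\,dE=\delta_{jk}$.

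By (3), $2b(Ju_j)'=A_ju_{j-1}-A_{j+1}u_{j+1}$. So for $j<n$ we have $Ju_j\in W$, and therefore $Y_j=Ju_j$.

Now expand $Y_n'$ in the $u_j$. For $j<n$ the coefficient of $u_j$ is $-\int Y_n(Ju_j)'\,dE=\delta_{j,n-1}A_n/(2b)$. The coefficient of $u_n$ is $\int Y_nY_n'\,dE$, which vanishes by the boundary condition. Thus $Z=2bY_n-bJu$ satisfies $Z'=\zeta u$, and the assertions follow with (4). ∎

The integral of the alternating sum over $(E,\infty)$ is the probability that an odd number of levels exceed $E$. This probability is positive, so (7) gives

$$\int_E^\infty u_m(F)\,dF>0\qquad\text{for every }m\ge0\text{ and every }E\text{ in the open range}.\tag{8}$$

By the decimation theorem of Forrester and Rains [16], the even-numbered levels of the $\beta=1$ ensemble with $2N+1$ levels form the $\beta=4$ ensemble with $N$ levels. In case (L) the exponent changes from $a$ to $\alpha=2a+3$. Subtracting (7) from (6), we find for $\beta=4$

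$$4b\rho=\sigma=K/J+uZ,\qquad n=2N,\qquad Z=-\int_E^\infty\zeta u\,dE .\tag{9}$$

For this $Z$, (3) and (8) give

$$Z<-bJ|u| .\tag{10}$$

Formula (9) extends by continuity to $a=-1$. There $u_m$ becomes the function $u_{m-1}$ with parameter $a=1$, so (10) still holds.

The following derivatives of $\sigma$ hold for any primitive $Z$ of $\zeta u$. In case (H),

$$\sigma'=u'Z-Eu^2,\qquad\sigma''=uG,\qquad G=QZ-(Eu)',\qquad G'=2(EZ-u').\tag{11}$$

In case (L), put

$$z=E\zeta=\frac{\dot Q}{2E},\qquad s=z-\frac QE=E^3-\frac{a^2}E,\qquad Z_1=Z-\frac{u+\dot u}E .$$

Then $\dot Z=zu$ and $\dot Z_1=(s+1/E)u$, and

$$\dot\sigma=-K/E+\dot uZ-zu^2=\dot uZ_1+u\dot u/E-su^2,\tag{12}$$

$$\ddot\sigma=\sigma+uG,\qquad G=(Q-1)Z-z(u+\dot u)-2\lambda Eu,\qquad \dot G=\dot QZ-8E^3(u+\dot u).\tag{13}$$

### The GSE

By (10) and (11), $EG'-2G=2(\lambda Z+u)<0$. Hence $G(0)>0$, and $G/E^2$ decreases to $0$ on $E>0$. Since $G$ is even, $G>0$ everywhere.

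So $\rho$ is strictly concave where $u<0$ and strictly convex where $u>0$. At the zeros of $u$, the derivative $\sigma'=u'Z$ has the sign of $-u'$. There is therefore exactly one peak in each of the $N$ intervals where $H_{2N}<0$, and no other.

### Classes CII and DIII

Let $a\ge-1$. The set $\{u<0\}$ again consists of $N$ intervals, and for $a=-1$ the first starts at $0$. We show that each contains one peak and that there is no other.

*No peak where $u\ge0$.* From (13) and $(2x-\lambda)^2=4Q+\lambda^2-4a^2$,

$$\Big(x-\frac\lambda2\Big)\frac{dG}{dx}-2G=\Big(\frac{\lambda^2}2-2a^2+2\Big)Z+4\lambda Eu .$$

The coefficient of $Z$ equals $2\lambda+8n(n+a)>2\lambda$, so the right side is negative by (10). Thus $G>0$ at $x=\lambda/2$, and $G/(x-\lambda/2)^2$ increases below that point and decreases above it.

The function $G$ vanishes at infinity. It also vanishes at $0$: for $a>-1$ we have $Z(0)=0$ by Lemma 1, and for $a=-1$ we have $Q(0)=1$. Hence $G>0$ everywhere, and $\ddot\sigma>0$ wherever $u\ge0$.

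*The sign of $Z_1$.* Put $Z_2=2Z_1-Z$, so that $Z_2'=\big(\lambda+2(1-a^2)/x\big)u$. Then

$$\big(Z_2+2(1\pm a)u/E\big)'=\lambda u+2(1\pm a)(\dot u\mp au)/x .$$

For $L=L_n^a$ we have the contiguous relations

$$nL+(a+1)L_x=-xL_{n-1}^{a+2},\qquad (n+a)xL+(1-a)(aL+xL_x)=-(n+a)(n+1)L_{n+1}^{a-2}.$$

With the upper sign, the derivative above is therefore a positive multiple of $u_{n-1}$ with parameter $a+2$. With the lower sign and $a>1$, it is a positive multiple of $u_{n+1}$ with parameter $a-2$. By (8),

$$Z_2+2(1+a)u/E<0,\qquad\text{and, if }a>1,\qquad Z_2+2(1-a)u/E<0 .$$

For $a>1$ and for $a=-1$ this gives $Z_2<0$ everywhere. For $-1<a\le1$ it gives $Z_2<0$ at the zeros of $u$, and $Z_2$ decreases where $u<0$. In all cases,

$$Z_1=(Z+Z_2)/2<0\qquad\text{wherever }u\le0 .$$

By (12), $\dot\sigma$ has the sign of $-\dot u$ at the zeros of $u$.

*One peak in each interval where $u<0$.* On such an interval $X=Z_1+u/E<0$ and $\dot\sigma=\dot uX-su^2$.

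A point of the interval with $Q>0$ can occur only for $a<0$, in the inner component of $\{Q>0\}$. There $x<|a|$, so $s<0$. Also $\dot u<0$, since $u$ is concave in $t$ and starts from $0$. Hence $\dot\sigma>0$ at such a point. This covers the left end of the first interval when $a=-1$. So in every interval $\dot\sigma$ passes from positive to negative values.

At a critical point we therefore have $Q\le0$ and $su^2=\dot uX$. Using $\dot X=su+\dot u/E$, we get

$$\ddot\sigma=QuX-\dot u^2\,\frac{Z_1}u-\dot s\,u^2<0 .$$

Every critical point in the interval is a strict maximum, so there is exactly one. This completes the proof of Theorem 1.

### The GOE

The case $N=1$ is trivial, so let $n=N-1\ge1$. The idea is to write $Z$ as a Wronskian of $u$ with a function that does not oscillate. Define

$$\omega(y)=\tfrac12(1-y)^{n/2}(1+y)^{-(n+1)/2},\qquad m_j=\int_0^1y^je^{yE^2/2}\omega(y)\,dy,\qquad\mu=Em_0 .$$

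One checks that

$$-2\partial_y\big[(1-y^2)\,\omega\, e^{yE^2/2}\big]=(3y+E^2y^2-Q)\,\omega\, e^{yE^2/2}.$$

Integrating this against $1$ and against $y$ gives

$$3m_1+E^2m_2=1+Qm_0,\qquad 5m_2+E^2m_3=2m_0+Qm_1 .\tag{14}$$

Since $\mu'=m_0+E^2m_1$ and $\mu''=E(3m_1+E^2m_2)$, we have $\mu''=Q\mu+E$. We claim that the function $Z$ of Lemma 1 is

$$Z=\mu'u-\mu u' .\tag{15}$$

Both sides have derivative $Eu$. By (6) it suffices to show that the right side is orthogonal to $e^{-E^2/2}$, that is, $\int u\,(2\mu'-E\mu)e^{-E^2/2}dE=0$.

For odd $n$ this follows from parity. For even $n$, the generating function of the Hermite polynomials shows that $\int H_n\,e^{-(1-y/2)E^2}dE$ is a constant multiple of $\tilde\omega(y)=\omega(1-y)$. The integral in question is then a multiple of

$$\int_0^1\omega\,\big[\tilde\omega+(2y-1)\partial_y\tilde\omega\big]dy=\int_0^1\Big[\omega\tilde\omega+\big(y-\tfrac12\big)\partial_y(\omega\tilde\omega)\Big]dy=0,$$

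where we symmetrized under $y\to1-y$. This proves (15).

From (6) and (11),

$$\sigma'^2-\sigma\sigma''=K\,(S_1+u^2)+u^2S_2,\tag{16}$$

where

$$S_1=Z^2-QuZ+Euu',\qquad S_2=(u-Eu')Z+E^2u^2 .$$

We have $K>0$ by (4), and $\sigma$ is even. So it suffices to show $S_1,S_2>0$ for $E>0$.

*The range $0<E\le\sqrt\lambda$.* By (15), $S_1$ and $S_2$ are quadratic forms in $(u,u')$:

$$S_1=\mu^2u'^2+(\mu''-2\mu\mu')uu'+(\mu'^2-Q\mu')u^2,$$

$$S_2=E\mu\,u'^2-(\mu+E\mu')uu'+(\mu'+E^2)u^2 .$$

Their discriminants are $\mu''^2-4E\mu\mu'$ and $E^4(E^2m_1^2-4m_0)$.

Since $Q\le0$, (14) gives $E^2m_2\le1$. Hence $E^2m_1^2\le E^2m_2m_0\le m_0$, and the second discriminant is negative.

For the first, use the Cauchy-Schwarz inequality together with $(3+E^2y)^2\le(1+E^2y)(9+E^2y)$, and then (14):

$$(3m_1+E^2m_2)^2\le\mu'\,(9m_2+E^2m_3)<2\mu'\,(5m_2+E^2m_3)\le4\mu'm_0 .$$

This says $\mu''^2<4E\mu\mu'$. Both forms are positive definite.

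*The range $E\ge\sqrt\lambda$.* The recurrence $H_{j+1}=2EH_j-2jH_{j-1}$ gives $H_j\ge EH_{j-1}>0$ for $1\le j\le n$, by induction. Hence $u>0$ and $(Eu)'/u\le1-E^2+2n\le0$.

It follows that $u'<0$, $Z>0$ and $G\ge0$. So $S_2>0$, and $S_1'=-u'G\ge0$ keeps $S_1$ positive.

Finally, $\sigma'(0)=0$ and $\sigma''(0)=-(1+\lambda\mu'(0))\,u(0)^2$. The latter vanishes exactly when $N$ is even and is negative otherwise. This proves Theorem 2.

## IV. Classes BDI and CI

Now $a=\alpha\ge0$, $n=N-1$, and $Z$ is the function of Lemma 1. We count the sign changes of $\dot\sigma$ on $E>0$.

We begin with a crude bound. On an interval without zeros of $u$, the functions $1/E$, $r=\dot u/u$, $u$, $Z$ form a Pfaffian chain. This means that the derivative of each is a polynomial in $E$, itself and its predecessors:

$$(1/E)'=-1/E^2,\qquad r'=(Q-r^2)/E,\qquad u'=ru/E,\qquad Z'=\zeta u .$$

Khovanskii's theorem [17] bounds the number of nondegenerate zeros, on an interval, of a polynomial in $E$ and the members of such a chain. The bound depends only on the degrees and the length of the chain.

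Apply this to $\dot\sigma-\varepsilon$, with $\varepsilon$ a small regular value. It shows that *an interval without zeros of $u$ contains $O(1)$ peaks*, uniformly in $N$ and $a$. Since $\Theta$ is bounded, Theorem 3 follows for bounded $N$.

### The middle region

Put

$$\Lambda=\lambda-2a=4N-2,\qquad v=E-a/E,\qquad\ell=(1+4a/\Lambda)^{-1/2}.$$

Then $-Q=x(\Lambda-v^2)$, $s=v(x+a)$, $\lambda^2-4a^2=\Lambda^2/\ell^2$ and $\lambda\asymp\Lambda/\ell^2$. The *middle region* is the interval

$$I=\{E:\ v^2\le3\Lambda/4,\ \ \ell\sqrt\Lambda\,E\ge R\}.$$

Here $R$ is a large absolute constant, and $N$ is large in terms of $R$. The constants in the analytic estimates below do not depend on $N$, $a$ or $R$. Bounds on numbers of peaks may depend on $R$.

On $I$ put

$$k=\sqrt{-Q}\asymp\sqrt\Lambda\,E,\qquad\eta=1/(\ell k)\le2/R .$$

There $|2x-\lambda|\le\Lambda/\ell$ and $x\le\lambda$, so the $j$-th $t$-derivative of $Q$ is $O(k^2\ell^{-j})$.

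For fixed $p>0$, the integral of $E^{-p}\,dt$ from a point $E$ to the upper end of $I$ is $O(\ell E^{-p})$. Indeed $\ell\asymp1$ if $a\le\Lambda$, while $I$ has $t$-length $O(\ell)$ if $a>\Lambda$.

Introduce Prüfer variables by $u=U\cos\vartheta$, $\dot u=-kU\sin\vartheta$. They satisfy

$$\dot\vartheta=k-\frac{\dot k}{2k}\sin2\vartheta,\qquad\frac d{dt}\ln(kU^2)=\frac{\dot k}k\cos2\vartheta .$$

One integration by parts in the oscillating terms shows that $kU^2$ is constant on $I$ up to bounded factors, and that increments of $\vartheta$ equal $\int k\,dt+O(1)$.

**Lemma 2.** *Let $\mu_0=z/k^2$ and $Z_*=U/(E\ell^2)$. On $I$,*

$$Z=\dot\mu_0u-\mu_0\dot u+O(\eta Z_*).\tag{17}$$

*Proof.* Put $\mu_1=-\ddot\mu_0/k^2$ and $\mu=\mu_0+\mu_1$. Then $\mu_0=O(1/(E\ell))$ and $\mu_1=O(\eta^2/(E\ell))$, and each $t$-derivative costs a factor $1/\ell$. The contribution of $\mu_1$ to $\dot\mu u-\mu\dot u$ is $O(\eta Z_*)$.

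The remainder $\mathcal R=Z-\dot\mu u+\mu\dot u$ satisfies $\dot{\mathcal R}=-\ddot\mu_1u=O(\eta^2Z_*/\ell)$.

Let $j=\lfloor N/2\rfloor$ and $E_c^2=a+2j\asymp\lambda$. The window $|E-E_c|\le\sqrt N/20$ lies in $I$, since $0\le v(E_c)\le\sqrt N$ and $v'\le5$ there. On $I$ we have $E=O(E_c)$, so

$$\mathcal R(E)=\mathcal R(E_c)+O(\eta^2Z_*).$$

Up to bounded factors, $\eta Z_*$ is proportional to $E^{-5/2}$. It therefore remains to prove $\mathcal R=O(\eta Z_*)$ at $E_c$. In the bounds below, $k$, $U$, $Z_*$ are taken at $E_c$, where $\ell E_c\asymp\sqrt N$, $\eta\asymp1/N$ and $kU\asymp N^{3/2}Z_*$.

Let $\chi\propto E^{a+2j}e^{-E^2/2}$ be normalized as a probability density. Since $j<n$, (6) gives $\int Z\chi\,dE=0$. We have $\chi\le Ce^{-(E-E_c)^2/2}$. Let $h$ be $\chi$ times a smooth cutoff that is supported in the window and equals $1$ on its middle half. The derivatives of $h$ of any fixed order are bounded in $L^1(dE)$.

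First consider the tail $\chi-h$. We have $\dot K=-\dot Qu^2$, and $K$ vanishes at $0$ and at $\infty$. Also $\dot Q$ changes sign only at $x=\lambda/2$, which is a point of $I$ with $E\asymp E_c$. Hence $\int|\dot Q|u^2dt=O(k^2U^2)$.

For $d=|E-E_c|\ge\sqrt N/40$, the Cauchy-Schwarz inequality now gives

$$|Z(E)-Z(E_c)|^2\le Ck^2U^2\,\Big|\int_{\ln E_c}^{\ln E}|x-\lambda/2|\,dt\Big|\le C'k^2U^2d^3\big(1+|\ln(E/E_c)|\big).$$

Here we used $|E_c^2-\lambda/2|\le2N$. Thus $\int(Z-Z(E_c))(\chi-h)\,dE=O(e^{-cN}Z_*)$ for some $c>0$. Since $Z(E_c)=\mathcal R(E_c)+O(NZ_*)$, we obtain

$$0=\int Z\chi\,dE=\mathcal R(E_c)+\int(\dot\mu u-\mu\dot u)\,h\,dE+O(N^{-2}Z_*).$$

The last integral equals $\int u\mathcal F\,dt$ with $\mathcal F=\dot\mu Eh+\frac d{dt}(\mu Eh)$. The $i$-th $t$-derivative of $\mathcal F$ has $L^1(dt)$ norm $O(E_c^i/\ell)$.

Substituting $u=\ddot u/Q$ and integrating by parts gains a factor $E_c^2/k^2\asymp1/N$. After doing so twice, the integral is $O(U/(\ell N^2))=O(N^{-3/2}Z_*)$. ∎

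Now insert (17) into (12). Use $K=k^2U^2$ and $\dot\mu_0=E(\lambda+2x)/k^2+s\dot Q/k^4$. The result is

$$\dot\sigma=-\frac{E(\lambda+2x)U^2}{2k}\Big[f+\sin2\vartheta+O\big(\eta(1+|f|)\big)\Big],\qquad f=\frac{2ks}{E(\lambda+2x)}.\tag{18}$$

For an absolute constant $C_0$ this has two consequences.

**(a)** Where $|f|>1+C_0\eta$, there is no critical point.

**(b)** Suppose $|f|<1-C_0\eta$ on a subinterval of $I$ along which $\vartheta$ increases by $\delta\vartheta$. Then the subinterval contains at least $\delta\vartheta/\pi-O(1)$ peaks.

For an upper bound, insert (17) into the formulas (13) for $G$ and $\dot G$, and into

$$\ddot G=\ddot QZ+\dot Qzu-24E^3(u+\dot u)-8E^3(\dot u+Qu).$$

With $\gamma=8E^3+2Ez^2/k^2=2E^3(\lambda^2-4a^2)/k^2\asymp k^2/(E\ell^2)$, we find

$$G=-\gamma\big(u+O(\eta U)\big),\qquad\dot G=-\gamma\big(\dot u+O(\eta kU)\big),\qquad\ddot G=-\gamma\big(\ddot u+O(\eta k^2U)\big).$$

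Therefore

$$\frac d{dt}(uG)=\gamma kU^2\big(\sin2\vartheta+O(\eta)\big),\qquad\frac{d^2}{dt^2}(uG)=2\gamma k^2U^2\big(\cos2\vartheta+O(\eta)\big).$$

So $\frac d{dt}(uG)=(\partial_t-1)(\partial_t+1)\dot\sigma$ has at most one zero near each multiple of $\pi/2$ in $\vartheta$, and no others. By Rolle's theorem, $\dot\sigma$ has at most two more zeros on any interval. This gives:

**(c)** Any subinterval of $I$ contains at most $\delta\vartheta/\pi+O(1)$ peaks.

### The edges

We show that only $O(1)$ peaks lie outside $I$. The regions $Q>0$ contain no zeros of $u$, so the crude bound applies to them.

The lower end of $I$ can be set by the condition $\ell\sqrt\Lambda E\ge R$ only if $a\le\Lambda$. In that case we use $-Q\le\Lambda x$. Sturm comparison with the Bessel function $J_0(\sqrt\Lambda E)$ shows that $u$ has $O(R)$ zeros below $I$, and the crude bound applies again.

There remain the zones $3\Lambda/4\le v^2\le\Lambda$ adjacent to an endpoint $t_0$ of $I$ at which $v^2=3\Lambda/4$. At $t_0$ we have $x+a=E\sqrt{v^2+4a}\asymp k/\ell$, so $|s|\asymp k^2/(E\ell)$.

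By (17) and $\mu_0+1/E=s/k^2$, we can write $Z_1=\dot\psi u-\psi\dot u$ at $t_0$, with initial data

$$\psi=\frac s{k^2}\big(1+O(\eta^2)\big),\qquad\dot\psi=O(\eta|s|/k).$$

Continue $\psi$ by $\ddot\psi=Q\psi+s_1$, where $s_1=s+1/E$. Then $Z_1=\dot\psi u-\psi\dot u$ holds everywhere, and (12) becomes

$$\dot\sigma=-\psi\dot u^2+(\dot\psi+1/E)\,u\dot u-su^2 .\tag{19}$$

Consider the Sonin-type function

$$\Phi=2\psi s_1-\dot\psi^2+Q\psi^2,\qquad\dot\Phi=2\psi\dot s_1+\dot Q\psi^2 .$$

At $t_0$ we have $\Phi=(s^2/k^2)(1+O(\eta^2))>0$. As long as $\Phi>0$, the function $\psi$ cannot vanish.

In the upper zone $x>\lambda/2$, so $\dot Q$, $\dot s_1$ and $\psi$ are positive. In the lower zone $x<a\le\lambda/2$ and $a\ge1$, so $\dot s_1>0$, while $\dot Q$ and $\psi$ are negative. In both zones $\Phi$ therefore increases as we move away from $I$.

Along the way $|s|$ increases and $E\asymp E(t_0)$. Hence $1/x=O(R^{-2}\Phi)$ and $s_1=s\,(1+O(R^{-2}))$. Since $Q\le0$,

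$$(\dot\psi+1/E)^2\le\tfrac32\dot\psi^2+3/x\le\tfrac32(\dot\psi^2+\Phi)\le3\psi s_1<4\psi s .$$

The form (19) is definite, so these zones contain no critical points.

### The count

Suppose first that $a>\Lambda$. Then $|f|\asymp\sqrt\Lambda\,|v|$ on $I$. By (a) and $v'\ge1$, the critical points in $I$ lie in an interval of length $O(\Lambda^{-1/2})$, on which $\delta\vartheta=O(1)$. So $M=O(1)$ by (c). The main term of Theorem 3 is $O(N/a)=O(1)$ as well.

Now let $a\le\Lambda$, and put

$$\varphi=\sqrt\Lambda\,E,\qquad f_0=2s/\sqrt\Lambda,\qquad w=(x+a^2/x)/\Lambda .$$

Then $2w\le df_0/d\varphi\le6w$, $|f_0|\le2\varphi w$ and $v^2\le\Lambda w$. On $I$ we have $w=O(1)$, $\eta\asymp1/\varphi$ and

$$1\le\frac{f_0}f=\frac{\Lambda+2a+2x}{\Lambda\sqrt{1-v^2/\Lambda}}\le1+Cw .\tag{20}$$

In particular $\eta=O(w)$ wherever $|f_0|\ge1/2$. Define $\varphi_\pm$ by $f_0=\pm1$, with $\varphi_-=0$ if $a=0$.

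Take a large constant $D$ and $R\ge2D$. The function $w$ changes by at most a factor $4$ when $\varphi$ changes by at most a factor $2$. So at a point of $I$ whose $\varphi$-distance from both $\varphi_\pm$ exceeds $D$, we have $\big||f_0|-1\big|\ge Dw/2$.

By (20), such a point satisfies the condition in (b) if it lies between $\varphi_-$ and $\varphi_+$, and the condition in (a) otherwise. Together with (c), this shows that $I$ contains $\delta\vartheta/\pi+O(1)$ peaks, where $\delta\vartheta$ is the increment over the part of $[\varphi_-,\varphi_+]$ in $I$.

We have $k\,dt=\sqrt{1-v^2/\Lambda}\,d\varphi=(1+O(w))\,d\varphi$, and $\int_{\varphi_-}^{\varphi_+}w\,d\varphi\le1$. The part of $[\varphi_-,\varphi_+]$ outside $I$ has bounded length, because there either $\varphi=O(R)$ or $w>3/4$. Hence $\delta\vartheta=\varphi_+-\varphi_-+O(1)$.

With $N'=\Lambda/4=N-\frac12$, the equations $f_0=\pm1$ give $\varphi_\pm=2N'^{2/3}y_\pm(aN'^{-1/3})$. Counting both signs of $E$,

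$$M=\frac4\pi N'^{2/3}\,\Theta\big(aN'^{-1/3}\big)+O(1).$$

The function $\Theta$ is smooth on $[0,\infty)$, and near infinity it is $\tau^{-1}$ times an analytic function of $\tau^{-3}$. So $\Theta$ and $\tau\,d\Theta/d\tau$ are bounded, and we may replace $N'$ by $N$. This proves Theorem 3.

## V. Conclusions

The rule of one level per maximum holds for the exact DOS at every size in the seven classes with $\beta=2$ or $4$, apart from the merged central pair of class D. In particular, the counts obtained in [1] from the $1/N$-expansion for the GSE and for classes C and D are exact.

In all three classes with $\beta=1$ the rule fails. The ripples of the GOE never produce a second peak, and they never break log-concavity. In classes CI and BDI with fixed $\nu$, the levels are resolved for $|E|\lesssim N^{1/6}$, while the band extends to $2\sqrt N$. Thus $\beta$ alone does not determine the number of peaks.

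For general $\beta$, Theorem 2 cannot hold at all sizes for any $\beta>1$. Indeed, for $N=2$ and $g=1/2$ we have $\rho\propto e^{-E^2}\int|y|^\beta e^{-y^2/2-Ey}dy$, so $(\ln\rho)''(0)=\beta-1$. We conjecture that the DOS of (1) is log-concave for all $N$ when $\beta\le1$, and has exactly $N$ peaks for all $N$ when $\beta\ge2$. Our proofs use the structure of $\beta=1,2,4$ and do not reach other values.
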